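# A Necessary and Sufficient Condition for Memoryless Periodic Stabilization of Slowly Switching LPV Systems with Unknown Positive Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider LPV systems with measured piecewise constant parameters and an unmeasured state delay in an arbitrary interval $[h_0,h]$, $h_0>0$. The controller is a memoryless linear state feedback, periodic in time and scheduled on the parameter only. We prove that such a controller achieves exponential stability and finite $\mathcal L_2$-gain, for some minimum dwell-time and some positive bound on the delay rate, if and only if every system with frozen parameter and frozen delay is stabilizable. We also prove that every stabilizable and detectable finite-dimensional plant is stabilized by one periodic static output gain for all constant feedback delays in $[h_0,h]$. Both results rest on an echo construction, by which a gain that does not depend on the delay imitates a gain scheduled on it.

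## 1. Introduction

Linear parameter-varying (LPV) models are a standard basis for gain-scheduled control, and many of the plants they describe contain a delay that is only known to lie in an interval; see Briat (2015a). A *memoryless* feedback, which uses the current state only, is attractive for such plants because it needs neither past data nor the value of the delay. When the parameters are piecewise constant, it is natural to let the gain depend on a clock as well (Briat, 2015b). Zakwan and Ahmed (2020) designed memoryless clock-dependent gains for LPV systems with a time-varying state delay, under a minimum dwell-time and an upper bound on the delay rate.

Their conditions are only sufficient. So are those of Barreau et al. (2017) for constant gains, and the recent ones of Wu (2026) and Talitckii et al. (2026) for time-varying delays. When such a test fails, one cannot tell whether the test or the controller structure is at fault. An exact answer is classical when the delay is constant and known and the controller has distributed memory: stabilizability is then equivalent to a rank condition (Pandolfi, 1975; Olbrot, 1978). An unknown delay creates a further obstruction, since time-invariant controllers can give an exponentially unstable plant only a bounded delay margin (Middleton and Miller, 2007). Miller and Davison (2005) overcame this bound for finite-dimensional plants with a loop delay, using periodic controllers with internal states.

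Less is known about time-varying gains without internal states. Insperger and Stépán (2008) extended the stabilization problem of Brockett (1999) by asking when $\dot x=Ax+Bu$ can be stabilized by $u(t)=L(t)Hx(t-d)$. Zhou et al. (2022) treated state feedback with a known delay. Zhang and Fridman (2026) stabilize every controllable and observable plant using either several delayed outputs, or the current output together with a delayed one. For unknown delays, they and Zhang et al. (2026) require $A$ to be nilpotent.

The aim of this paper is to show that, once the gain may be periodic, stabilization requires neither memory nor knowledge of the delay. We fix any interval $[h_0,h]$ with $h_0>0$ and prove two results.

- Theorem 1 answers the question of Insperger and Stépán for exponential stability, even when the delay is unknown. One periodic gain works for all constant $d\in[h_0,h]$ if and only if $(A,B,H)$ is stabilizable and detectable.
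- Theorem 2 concerns the plants of Zakwan and Ahmed (2020), with delays in $[h_0,h]$. The Pandolfi–Olbrot condition, imposed at each frozen parameter and delay, is necessary and sufficient for memoryless periodic stabilization under a sufficiently long dwell-time and a sufficiently small delay rate.

Both theorems also characterize the attainable decay rates. They are existence results: the gains may be large, and the dwell-time, the delay rate and the $\mathcal L_2$-gain come out of the construction and are not prescribed.

At first sight, a linear gain without memory has no way to identify the delay. However, the plant itself carries a signal from time $t-d$ to time $t$. We modulate the signal at a high frequency $\omega$ and send it through the plant twice, reversing the frequency in between. The unknown phases $e^{-i\omega d}$ and $e^{i\omega d}$ cancel, while the envelopes retain the travel time $d$. This produces an effective gain with any desired continuous dependence on $d$.

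The phase cancellation is analogous to the spin echo of Hahn (1950), and the selection of terms by resonance is in the spirit of Sussmann and Liu (1991). We also use the act-and-wait idea of Insperger (2006) and the averaging method of vibrational control (Meerkov, 1980; Moreau and Aeyels, 2004).

Section 2 gives preliminary results, develops the echo construction and proves Theorem 1. Section 3 proves Theorem 2. Section 4 contains three examples on the scope of the results, and Section 5 lists open questions.

We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, and $\mathcal I=[h_0,h]$ with $0<h_0\le h$. The state space is $X=\mathscr C([-3h,0],\mathbb R^n)$ with the supremum norm $\|\cdot\|$, and $x_t(\theta)=x(t+\theta)$. Initial functions given on $[-h,0]$ are extended by a constant. The letter $c$ denotes constants that may change from line to line. A family of systems is *$\alpha$-stable* if there are $c$ and $\alpha'>\alpha$ such that all its solutions satisfy $\|x_t\|\le ce^{-\alpha'(t-s)}\|x_s\|$ for $t\ge s\ge0$. Thus $0$-stability is uniform exponential stability.

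## 2. Stabilization of linear systems with unknown delay by a periodic gain

### 2.1 Preliminaries

The LPV systems under study are
$$
\begin{aligned}
\dot x(t)&=A(\rho)x(t)+A_d(\rho)x(t-d(t))+B(\rho)u(t)+E(\rho)w(t),\\
z(t)&=C(\rho)x(t)+C_d(\rho)x(t-d(t))+D(\rho)u(t)+F(\rho)w(t),
\end{aligned}\tag{1}
$$
with state $x\in\mathbb R^n$, control $u\in\mathbb R^m$, disturbance $w$ and controlled output $z$. The matrices are continuous on a compact parameter set $\mathcal P$. The set $\mathscr P_{\ge T_D}$ consists of the piecewise constant trajectories $\rho:\mathbb R_{\ge0}\to\mathcal P$ whose jumps are at least $T_D$ apart. The delay belongs to
$$
\mathscr D_\mu=\{d:\mathbb R_{\ge0}\to\mathcal I\ :\ d(t)-d(s)\le\mu(t-s)\text{ for }t\ge s\}.
$$
This is the one-sided bound $\dot d\le\mu$, with downward jumps allowed.

In the rest of this section the matrices and the delay $d\in\mathcal I$ are constant, and a delayed output $y\in\mathbb R^q$ is fed back:
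$$
\dot x(t)=Ax(t)+A_dx(t-d)+Bu(t),\qquad y(t)=Hx(t-d).\tag{2}
$$
We assume throughout this section that
$$
A_d\ker H\subseteq\operatorname{im}B.\tag{3}
$$
This holds if $A_d=0$, and it will hold automatically in Section 3. Let $\Delta(s,d)=sI-A-A_de^{-sd}$ and fix $\alpha\ge0$. The relevant conditions are
$$
\operatorname{rank}\begin{bmatrix}\Delta(s,d)&B\end{bmatrix}=n\quad\text{for all }\operatorname{Re}s\ge-\alpha,\ d\in\mathcal I,\tag{4}
$$
$$
\operatorname{rank}\begin{bmatrix}\Delta(s,d)\\H\end{bmatrix}=n\quad\text{for all }\operatorname{Re}s\ge-\alpha,\ d\in\mathcal I.\tag{5}
$$

Put $\mathcal B_j=\sum_{i=0}^j\operatorname{im}A^iB$ and $\mathcal B_{-1}=\{0\}$. We speak of the *trivial case* if $HA^jB=0$ for all $j$. Then $\mathcal B_{n-1}$ lies in $\ker H$ and, by (3), is invariant under $A$ and $A_d$. For $\operatorname{Re}s\ge-\alpha$, condition (5) makes $\Delta(s,d)$ invertible on this subspace, and (4) makes it invertible on the quotient. So in the trivial case (4) and (5) exclude all characteristic roots with $\operatorname{Re}s\ge-\alpha$.

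Outside the trivial case, let $p$ be the least integer with $HA^pB\ne0$, and fix real vectors $b,\ell$ with
$$
\ell^THA^pBb=1.\tag{6}
$$

As an intermediate device we use the law
$$
u(t)=L(t)y(t)+M(t,d)y(t-2d),\tag{7}
$$
whose closed-loop evolution operator on $X$ is denoted by $\Phi_d[L,M](t,s)$. The second term of (7) uses both memory and the value of $d$. We first stabilize with this term alone and then eliminate it.

We need the standard spectral decomposition and a perturbation estimate.

**Proposition 1** (Hale and Verduyn Lunel, 1993, Chapter 7). *Fix $d$ and $\beta\in\mathbb R$, and let $\mathcal T(t)$ be the solution semigroup of (2) with $u=0$. The function $\det\Delta(\cdot,d)$ has finitely many zeros in $\operatorname{Re}s\ge-\beta$. There are a real matrix $\Lambda$ whose eigenvalues are these zeros, real matrices $V,W$, and a bounded linear map $\pi$ on $X$ such that:*

*(a) The columns of $\theta\mapsto Ve^{\Lambda\theta}$ form a basis of the corresponding spectral subspace of $X$, and $\pi$ gives the coordinates of the spectral projection in this basis.*

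*(b) $V\Lambda=AV+A_dVe^{-\Lambda d}$ and $\Lambda W=WA+e^{-\Lambda d}WA_d$. The pair $(V,\Lambda)$ is observable and $(\Lambda,W)$ is controllable.*

*(c) Along every solution of (2), $\xi=\pi x_t$ satisfies $\dot\xi=\Lambda\xi+WBu$.*

*(d) For some $\beta'>\beta$, $\|\mathcal T(t)\phi\|\le ce^{-\beta't}\|\phi\|$ for all $\phi\in\ker\pi$.*

**Proposition 2.** *Let $\Phi$ be the evolution operator from time $0$ to time $T$ of $\dot x(t)=\sum_{j=0}^3P_j(t)x(t-jd)$, and let $\tilde\Phi$ correspond to coefficients $\tilde P_j$. Assume that all coefficients are continuous. With $c$ depending only on $T$ and on a bound for the coefficients:*

*(a) $\|\tilde\Phi-\Phi\|\le c\max_{j,t}|\tilde P_j(t)-P_j(t)|$.*

*(b) If $\tilde P_j=P_j$ on $[0,3h]$, then $\|\tilde\Phi-\Phi\|\le c\max_{j,t}\big|\int_0^t(\tilde P_j-P_j)\,ds\big|$.*

*(c) $\Phi$ is continuous in $d\in\mathcal I$ in the operator norm.*

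*Proof:* Insert a solution $x$ of the original equation into the integrated form of the perturbed one. By Gronwall's inequality, the two solutions differ by at most $c$ times the supremum of the resulting defect. This gives (a). For (b), integrate the defect by parts and use $|\dot x|\le c\|x_0\|$ on $[0,T]$. For (c), the defect is
$$
\sum_j\int_0^tP_j(s)\,[x(s-j\tilde d)-x(s-jd)]\,ds.
$$
Shifting the integration variable in the first term and using uniform continuity of $P_j$ shows that this is $o(1)\|x_0\|$ as $\tilde d\to d$. $\square$

### 2.2 Gains scheduled on the delay

We begin with a single value of the delay. As in Zhou et al. (2022) and Zhang and Fridman (2026), the last action of the controller is found from a linear moment problem. Here a preliminary probing action makes that problem solvable.

**Proposition 3.** *Assume (3)–(5) and fix $d\in\mathcal I$. There is a continuous periodic gain $M(t)$, of some period $T_0$, with $\|\Phi_d[0,M](T_0,0)\|<e^{-\alpha T_0}$.*

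*Proof:* If there is no characteristic root in $\operatorname{Re}s\ge-\alpha$, take $M=0$. Otherwise we are not in the trivial case, so (6) is available.

Proposition 1 with $\beta=\alpha$ gives an invariant splitting $X=X_u\oplus X_s$, with $\dim X_u=r<\infty$, and numbers $\nu>0$ and $\alpha'>\alpha$ such that
$$
\|\mathcal T(t)\|\le ce^{\nu t},\qquad\|\mathcal T(t)|_{X_s}\|\le ce^{-\alpha't}.
$$
Choose $\lambda>0$ and then $\beta$ so that
$$
\lambda(\alpha'-\alpha)>\nu+\alpha,\qquad\beta>\alpha+\lambda(\nu+\alpha).\tag{8}
$$
Let $\Lambda,V,W,\pi$ be given by Proposition 1 for this $\beta$. Let the $r$ columns of $J$ span the spectral subspace of $\Lambda$ for $\operatorname{Re}s\ge-\alpha$. The free solutions starting in $X_u$ are then spanned by the columns of $Z^0(t)=Ve^{\Lambda t}J$.

If $\eta$ is a left eigenvector of $\Lambda$ with eigenvalue $s$, Proposition 1(b) gives $\eta W\ne0$ and $\eta W\Delta(s,d)=0$. For $\operatorname{Re}s\ge-\alpha$, condition (4) therefore gives $\eta WB\ne0$. By the Hautus test, $\operatorname{im}J$ lies in the reachable subspace $\mathcal R$ of $(\Lambda,WB)$. Dually, (5) shows that $HZ^0(\cdot)\zeta\equiv0$ only for $\zeta=0$.

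*Step 1: probing.* Divide $[0,d]$ into $q$ intervals $[s_{j-1},s_j]$. Let $\sigma_j$ be a continuous function that vanishes outside the $j$th interval and is nowhere differentiable inside it. Set $M(t)=b\,[\sigma_1(t)\ \cdots\ \sigma_q(t)]$ on $[0,d]$ and $M=0$ on $[d,3d]$.

Let $Z$ be the matrix of closed-loop solutions that equals $Z^0$ for $t\le0$, and let $U$ be the corresponding matrix of inputs. For $t\in[0,d]$,
$$
U(t)=M(t)HZ^0(t-3d),\qquad Z(t)=Z^0(t)+\int_0^te^{A(t-s)}BU(s)\,ds.
$$
We claim that, for real-analytic $\zeta:\mathbb R\to\mathbb R^r$,
$$
HZ(t)\zeta(t)=0\ \text{ on }[0,d]\quad\Longrightarrow\quad\zeta\equiv0.\tag{9}
$$

Let $H_j$ be the $j$th row of $H$, and put
$$
g(t)=\ell^THe^{At}Bb,\qquad k(t,s)=g(t-s)H_jZ^0(s-3d)\zeta(t).
$$
On the $j$th interval, $\ell^THZ(t)\zeta(t)$ is the sum of an analytic function and $\int_{s_{j-1}}^tk(t,s)\sigma_j(s)\,ds$. Under the hypothesis of (9), this integral is therefore smooth.

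Suppose that $k\not\equiv0$. By analyticity there is a least $i$ for which $k_i(t)=\partial_t^ik(t,s)|_{s=t}$ is not identically zero. Differentiating the integral $i+1$ times shows that $k_i\sigma_j$ is continuously differentiable. Since $k_i$ has isolated zeros, this contradicts the choice of $\sigma_j$.

Hence $k\equiv0$. By (6), $g\not\equiv0$, so $H_jZ^0(s-3d)\zeta(t)=0$ for all $s,t,j$. This proves (9).

*Step 2: cancellation.* On $[3d,4d]$ let $M$ be continuous and zero at both endpoints. There $U(t)=M(t)HZ(t-3d)$, and $Z(t-3d)$ was fixed in Step 1. By Proposition 1(c),
$$
e^{-4d\Lambda}\pi Z_{4d}=R_0+\int_{3d}^{4d}e^{-\Lambda t}WBM(t)HZ(t-3d)\,dt,\tag{10}
$$
where $R_0=J+\int_0^de^{-\Lambda t}WBU(t)\,dt$ has its columns in $\mathcal R$.

The integral in (10) is a linear function of $M|_{[3d,4d]}$ with values in a finite-dimensional space. Suppose that a matrix $Y$ annihilates its range under the trace pairing. Then
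$$
HZ(t-3d)\,Ye^{-\Lambda t}WB=0\quad\text{on }[3d,4d].
$$
Applying (9) to each column gives $Ye^{-\Lambda t}WB\equiv0$. Thus $Y$ vanishes on $\mathcal R$, and $\operatorname{tr}(YR_0)=0$. It follows that $-R_0$ belongs to the range. We choose $M$ so that (10) vanishes. Then $\Psi=\Phi_d[0,M](4d,0)$ maps $X_u$ into $\ker\pi$.

*Step 3: waiting.* Precede this action by a pause of length $\lambda t$ and follow it by a pause of length $t$. Splitting the initial state along $X_u\oplus X_s$ gives
$$
\|\mathcal T(t)\Psi\mathcal T(\lambda t)\|\le c\big(e^{(\nu\lambda-\beta)t}+e^{(\nu-\alpha'\lambda)t}\big).
$$
By (8), this is $o(e^{-\alpha(\lambda+1)t})$. Take $t$ large and repeat the gain with period $T_0=(\lambda+1)t+4d$. $\square$

Gains designed for different delays can be joined by sharing time between them.

**Proposition 4.** *Assume (3)–(5) and let $\Theta>0$. There are $\alpha_1>\alpha$ and $c_1$ with the following property. For every $T>2\Theta$ there is a continuous gain $M(t,d)$, vanishing for $t\notin[\Theta,T-\Theta]$, such that*
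$$
\|\Phi_d[0,M](T,0)\|\le c_1e^{-\alpha_1T}\quad\text{for all }d\in\mathcal I.
$$
*In the trivial case one can take $M=0$.*

*Proof:* By Proposition 2(c), each gain from Proposition 3 works for nearby delays with a uniform margin. Compactness gives a relatively open cover $O_1,\dots,O_k$ of $\mathcal I$, periodic gains $M_j$, and $\alpha_1>\alpha$ such that
$$
\|\Phi_d[0,M_j](t,s)\|\le ce^{-\alpha_1(t-s)}\qquad(d\in O_j,\ t\ge s).\tag{11}
$$
Let $\{\vartheta_j\}$ be a continuous partition of unity subordinate to this cover. Divide $[\Theta,T-\Theta]$ into consecutive intervals $I_j(d)$ of lengths $\vartheta_j(d)(T-2\Theta)$, and set
$$
M(t,d)=\sum_{j=1}^k\min\{1,\operatorname{dist}(t,\mathbb R\setminus I_j(d))\}\,M_j(t).
$$
This gain is continuous and bounded independently of $T$. For each $d$, the interval $[0,T]$ consists of at most $k$ intervals on which (11) applies and a remainder of length at most $2\Theta+2k$. Gronwall's inequality bounds the growth on the remainder independently of $T$ and $d$. In the trivial case all $M_j$ are zero. $\square$

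### 2.3 Gains independent of the delay

The next proposition is the echo construction. It does not use the rank conditions.

**Proposition 5.** *Assume (3), exclude the trivial case, and put $N=2p+3$ and $\Theta=(9N+3)h$. Let $T>2\Theta$, and let $M$ be continuous on $\mathbb R\times\mathcal I$ and vanish for $t\notin[\Theta,T-\Theta]$. For every $\varepsilon>0$ there is a smooth gain $L(t)$, supported in $[9Nh,T-9Nh]$, such that*
$$
\sup_{d\in\mathcal I}\big\|\Phi_d[L,0](T,0)-\Phi_d[0,M](T,0)\big\|<\varepsilon.
$$

*Proof:* *Step 1: reduction to elementary gains.* Call a gain *elementary* if it has the form
$$
M_e(t,d)=a_3(t)\,a_2(t-d)\,a_1(t-2d)\,v_3v_1^T.\tag{12}
$$
Here $v_1\in\mathbb R^q$ and $v_3\in\mathbb R^m$. The real functions $a_i$ are smooth and supported in disjoint compact intervals $J_1<J_2<J_3$ inside $[9Nh,T-9Nh]$, each shorter than $h_0$.

The gain $M$ is a uniform limit of finite sums of elementary gains. To see this, let $\eta<h_0/10$, and let $\{\chi_k\}_{k\in\mathbb Z}$ be a smooth partition of unity with $\chi_k$ supported within distance $\eta$ of $k\eta$. By uniform continuity, $M$ is approximated as $\eta\to0$ by
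$$
\sum_{k,l}M_{kl}\,\chi_k(t)\chi_l(t-d),
$$
where $M_{kl}$ is a value of $M$ at a point where the product is nonzero.

Only finitely many terms are nonzero, and each of them has $(k-l)\eta\ge h_0-2\eta$. On the support of such a term, $t-2d$ lies within $3\eta$ of $(2l-k)\eta$. Take $a_3=\chi_k$ and $a_2=\chi_l$. Let $a_1$ equal $1$ within $3\eta$ of $(2l-k)\eta$ and vanish beyond distance $4\eta$. These supports have the required lengths, order and location. Finally, split $M_{kl}$ into matrices of rank one.

By Proposition 2(a), we may assume that $M$ is such a finite sum. We replace its terms one at a time. Given (12), define $L^\omega=L_1+L_2+L_3$ by
$$
\begin{aligned}
L_1(t)&=2a_1(t)\cos(\omega t)\,bv_1^T,\\
L_2(t)&=\omega^{2p+2}a_2(t)\cos(2\omega t)\,b\ell^T,\\
L_3(t)&=2a_3(t)\cos(\omega t)\,v_3\ell^T.
\end{aligned}\tag{13}
$$
Let $\bar L$ be the sum of the replacements already made, and let $\bar M$ be the sum of the other remaining elementary gains. Both are smooth and independent of $\omega$. It suffices to prove that, as $\omega\to\infty$,
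$$
\sup_{d\in\mathcal I}\big\|\Phi_d[\bar L+L^\omega,\bar M](T,0)-\Phi_d[\bar L,\bar M+M_e](T,0)\big\|=O(\omega^{-1}).\tag{14}
$$
Take $\|x_0\|\le1$. All estimates below are uniform in $x_0$ and $d$.

*Step 2: a finite expansion.* Write the loop with gains $(\bar L,\bar M)$ and an additional input $v$ as $\dot x=\mathcal Ax+Bv$, where
$$
(\mathcal Ax)(t)=Ax(t)+(A_d+B\bar L(t)H)x(t-d)+B\bar M(t,d)Hx(t-3d).
$$
Let $x^0,y^0$ be its state and output for $v=0$. Then
$$
y=y^0+\mathcal Gv,\qquad x_T=x^0_T+\mathcal Ev,
$$
where $\mathcal G$ and $\mathcal E$ are linear and bounded in the supremum norm. The solution $x^0$ gains one derivative every $3h$ time units. Hence $y^0$ is bounded in $C^{3N}$ on $[9Nh,T]$.

The value $(\mathcal Gv)(t)$ depends only on $v$ up to time $t-d$. Each $J_i$ is shorter than $d$, so an input applied on $J_i$ does not affect $y$ on $J_i$. Consequently, adding $M_e$ to the loop produces the input
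$$
v^e(t)=M_e(t,d)\,y^0(t-2d),
$$
while adding $L^\omega$ produces
$$
v^\omega=\sum_iL_iy^0+\sum_{i<j}L_j\mathcal GL_iy^0+L_3\mathcal GL_2\mathcal GL_1y^0.\tag{15}
$$
We must show that $\mathcal Ev^\omega=\mathcal Ev^e+O(\omega^{-1})$.

*Step 3: response to an oscillating input.* Let $v=e^{i\nu t}f(t)$, where $|\nu|\ge1$ and $f\in C^N$ is supported in one of the $J_i$. Define
$$
\mathcal A_\nu\psi=e^{-i\nu t}\mathcal A(e^{i\nu t}\psi),\qquad\psi_j=(\mathcal A_\nu-\partial_t)^jBf.
$$
The operator $\mathcal A_\nu$ differs from $\mathcal A$ only by the factors $e^{-i\nu d}$ and $e^{-3i\nu d}$ in its delayed terms. It is therefore bounded on each $C^k$, uniformly in $\nu$. A telescoping sum shows that the response to $v$ from the zero state is
$$
e^{i\nu t}\sum_{j=0}^{N-1}(i\nu)^{-j-1}\psi_j+r,\qquad\dot r=\mathcal Ar+(i\nu)^{-N}e^{i\nu t}\psi_N,\tag{16}
$$
with $r$ starting from zero. By Gronwall's inequality, $\sup_{[0,T]}|r|\le c|\nu|^{-N}\|f\|_{C^N}$.

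The finite sum in (16) vanishes for $t>\max J_3+3h(N-1)$, and in particular on $[T-3h,T]$. Thus
$$
\|\mathcal E(e^{i\nu t}f)\|\le c|\nu|^{-N}\|f\|_{C^N}.\tag{17}
$$

Next, for $j\le p$, the function $\psi_j-A^jBf$ takes values in the complexification of $\mathcal B_{j-1}$. This is clear for $j=0$. If it holds for some $j<p$, then $\psi_j$ takes values in $\mathcal B_j\subseteq\ker H$. So the feedback terms of $\mathcal A_\nu\psi_j$ vanish, and the term containing $A_d$ lies in $\operatorname{im}B$ by (3). Also $\dot\psi_j\in\mathcal B_j$ and $A\psi_j\in A^{j+1}Bf+\mathcal B_j$. This completes the induction.

It follows that $H\psi_j=0$ for $j<p$ and $H\psi_p=HA^pBf$. For $f\in C^{k+N}$, (16) now gives
$$
\mathcal G(e^{i\nu t}f)=e^{i\nu t}\,\frac{e^{-i\nu d}}{(i\nu)^{p+1}}\Big(HA^pBf(t-d)+\nu^{-1}\tilde f(t)\Big)+\tilde r,\tag{18}
$$
where $\|\tilde f\|_{C^k}\le c\|f\|_{C^{k+N}}$ and $\sup|\tilde r|\le c|\nu|^{-N}\|f\|_{C^N}$.

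*Step 4: resonances.* Write the cosines in (13) as sums of exponentials. Then $L_1$ and $L_3$ shift the frequency by $\pm\omega$, and $L_2$ shifts it by $\pm2\omega$. A signal entering $\mathcal G$ in (15) has passed through $L_1$, through $L_2$, or through both. Its frequency is therefore a nonzero multiple of $\omega$.

Apply (18) at each occurrence of $\mathcal G$ and discard $\tilde r$. Then use (17) to discard every resulting term whose final frequency is nonzero. These operations use at most $3N$ derivatives of $y^0$. The large factor $\omega^{2p+2}$ occurs at most once in each product, so the total error in $\mathcal Ev^\omega$ is $O(\omega^{2p+2-N})=O(\omega^{-1})$.

Only terms of final frequency zero remain. Those coming from $L_3\mathcal GL_1y^0$ are $O(\omega^{-p-1})$ by (18). All others come from the triple product, with successive shifts $(\omega,-2\omega,\omega)$ or their negatives. By (6) and (18), the first choice contributes
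$$
\frac{\omega^{2p+2}}2\cdot\frac{e^{-i\omega d}}{(i\omega)^{p+1}}\cdot\frac{e^{i\omega d}}{(-i\omega)^{p+1}}\;v^e(t)+O(\omega^{-1})=\tfrac12v^e(t)+O(\omega^{-1}).
$$
The second choice contributes the complex conjugate. This proves (14). $\square$

We can now state the first main result.

**Theorem 1.** *Let $0<h_0\le h$ and $\alpha\ge0$, and assume (3). The following statements are equivalent.*

*(i) The rank conditions (4) and (5) hold.*

*(ii) There is a smooth periodic gain $L$, independent of $d$, such that the family of systems (2) with $u(t)=L(t)y(t)$ and constant $d\in[h_0,h]$ is $\alpha$-stable.*

*Moreover, under (i), for every $\varepsilon>0$ and every sufficiently large $T$ there is a smooth $L$ supported in $[4h,T-4h]$ with*
$$
\sup_{d\in\mathcal I}\|\Phi_d[L,0](T,0)\|<\varepsilon e^{-\alpha T}.\tag{19}
$$

*Proof:* Assume (i). Apply Proposition 4, with $\Theta$ from Proposition 5 and with $T$ so large that $c_1e^{-\alpha_1T}<\frac\varepsilon2e^{-\alpha T}$. Proposition 5 then gives (19). In the trivial case, Proposition 4 with any $\Theta$ gives (19) for $L=0$. Taking $\varepsilon<1$ and extending $L$ periodically proves (ii).

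Conversely, suppose that (5) fails at $(s,d)$, with kernel vector $v$. The real and imaginary parts of $e^{st}v$ then solve the closed loop for every $L$, which excludes $\alpha$-stability.

Suppose instead that (4) fails. Take a row vector $\eta\ne0$ with $\eta\Delta(s,d)=0$ and $\eta B=0$, and put
$$
\zeta(t)=\eta x(t)+\int_{t-d}^te^{s(t-d-\theta)}\eta A_dx(\theta)\,d\theta.\tag{20}
$$
Differentiation gives $\dot\zeta=s\zeta$ for every input. Some real initial function has $\zeta(0)\ne0$. For this initial function, no input can achieve $e^{\alpha t}x(t)\to0$. $\square$

**Remark 1.** For $A_d=0$ and $\alpha=0$, statement (i) says that $(A,B,H)$ is stabilizable and detectable, whatever the interval $[h_0,h]$. If the triple is controllable and observable, every decay rate is attainable. The same gain works when the delay is at the input, since $\dot x(t)=Ax(t)+BL(t-d)Hx(t-d)$ is a time shift of the loop in Theorem 1.

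## 3. Dwell-time stabilization with finite $\mathcal L_2$-gain by memoryless state-feedback

We return to (1) and consider controllers of the form
$$
u(t)=K(t,\rho(t))\,x(t),\qquad K(t+T,\rho)=K(t,\rho).\tag{21}
$$
The clock in Zakwan and Ahmed (2020) stops $T_D$ time units after each jump, whereas this one keeps running. Example 1 shows why this matters.

**Theorem 2.** *Let $0<h_0\le h$ and $\alpha\ge0$. For the system (1), the following statements are equivalent.*

*(i) For all $\rho\in\mathcal P$, $d\in[h_0,h]$ and $\operatorname{Re}s\ge-\alpha$,*
$$
\operatorname{rank}\begin{bmatrix}sI-A(\rho)-A_d(\rho)e^{-sd}&B(\rho)\end{bmatrix}=n.\tag{22}
$$

*(ii) For $w=0$, every constant $\rho\in\mathcal P$, every constant $d\in[h_0,h]$ and every initial function, some locally integrable input gives $e^{\alpha t}x(t)\to0$.*

*(iii) There are $T_D,\mu,\gamma>0$ and a bounded gain (21) such that the family of closed loops with $\rho\in\mathscr P_{\ge T_D}$ and $d\in\mathscr D_\mu$ is $\alpha$-stable for $w=0$, and satisfies $\|z\|_{\mathcal L_2}\le\gamma\|w\|_{\mathcal L_2}$ for zero initial state.*

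*In (iii), $K(\cdot,\rho)$ can be selected from a finite set of smooth periodic gains according to a Borel partition of $\mathcal P$.*

*Proof:* Constant trajectories are admissible, so (iii) implies (ii). The functional (20) shows that (ii) implies (i). We prove that (i) implies (iii) in four steps.

In Steps 1 and 2 we fix $\rho$ and omit it from the notation. We show that, for every $\varepsilon>0$ and all large $T$, there is a smooth $T$-periodic gain $K(t)$ whose closed-loop evolution operator satisfies
$$
\sup_{d\in\mathcal I}\|\Phi^K_d(T,0)\|<\varepsilon e^{-\alpha T}.\tag{23}
$$
Since $\varepsilon$ is arbitrary, this claim does not depend on the choice of coordinates. If $B=0$, it follows from (19) with $H=I$. Otherwise, after removing redundant inputs and changing coordinates, we may write
$$
B=\begin{bmatrix}0\\I_m\end{bmatrix},\quad\Pi=\begin{bmatrix}I_{n-m}&0\end{bmatrix},\quad\Pi A=\begin{bmatrix}A_{11}&A_{12}\end{bmatrix},\quad H:=\Pi A_d=\begin{bmatrix}H_1&H_2\end{bmatrix}.
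$$
This $H$ satisfies (3). If $m=n$, the first block of the state is absent and we take $H=0$.

*Step 1: a constant gain that yields (5).* We first find a real matrix $G$ such that
$$
Q(s)=\begin{bmatrix}sI-A_{11}-A_{12}G\\H_1+H_2G\end{bmatrix}
$$
is injective for $\operatorname{Re}s\ge-\alpha$.

The matrices $G$ that place all controllable eigenvalues of $(A_{11},A_{12})$ in $\operatorname{Re}s<-\alpha$ form a nonempty open set. For these $G$, only the finitely many uncontrollable eigenvalues $s$ with $\operatorname{Re}s\ge-\alpha$ need attention. At each of them, $\Pi\Delta(s,h)$ has full row rank by (22). Hence
$$
G\mapsto\det\Big(\Pi\Delta(s,h)\begin{bmatrix}I\\G\end{bmatrix}\Big)=\det\big(\begin{bmatrix}I&-e^{-sh}I\end{bmatrix}Q(s)\big)
$$
is a nonzero polynomial. Choose $G$ in the open set and outside the zero sets of these polynomials.

Replacing $x_2$ by $x_2-Gx_1$ leaves $B$ and $\Pi$ unchanged, so we may assume $G=0$. The least singular value of $Q(s)$ is positive and continuous on $\operatorname{Re}s\ge-\alpha$ and tends to infinity with $|s|$. It is therefore bounded away from zero there.

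Put $K_0=-\kappa B^T$ and $A_0=A+BK_0$. Suppose that $(\Delta(s,d)-BK_0)x=0$ and $Hx=0$, with $\operatorname{Re}s\ge-\alpha$ and $d\in\mathcal I$. The first block row and $Hx=0$ give
$$
Q(s)x_1=\begin{bmatrix}A_{12}\\-H_2\end{bmatrix}x_2,\qquad\text{so}\qquad|x_1|\le c|x_2|.
$$
The second block row reads $(s+\kappa)x_2=B^T(A+A_de^{-sd})x$. Hence $(\kappa-\alpha)|x_2|\le c|x_2|$, with $c$ independent of $\kappa,s,d$. For large $\kappa$ this forces $x=0$.

Thus $(A_0,A_d,B,H)$ satisfies (3)–(5). Theorem 1 provides a smooth $L$, supported in $[4h,T-4h]$, for which the system
$$
\dot x(t)=A_0x(t)+(I+BL(t)\Pi)A_dx(t-d)\tag{24}
$$
satisfies (19).

*Step 2: replacing the delayed measurement by the current state.* Let $\chi$ be smooth, with values in $[0,1]$, supported in $[3h,T-3h]$ and equal to $1$ on the support of $L$. For $0<\delta<1/2$ and $\omega>0$, define
$$
R(t)=\begin{bmatrix}2\delta^{-1}L(t)&\delta\chi(t)I_m\end{bmatrix},\quad S(t)=I+\cos(\omega t^2)BR(t),\quad\theta(t)=1+\delta\chi(t)\cos(\omega t^2).
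$$
Then
$$
S^{-1}=I-\theta^{-1}\cos(\omega t^2)BR,\qquad S^{-1}B=\theta^{-1}B,\qquad\Pi S^{-1}=\Pi,\qquad BB^T\dot S=\dot S.
$$
Apply the memoryless feedback with gain
$$
K(t)=K_0+B^T\dot SS^{-1}+\theta B^T(A_0-S^{-1}A_0S)S^{-1}.\tag{25}
$$
It equals $K_0$ near $0$ and $T$, so its periodic extension is smooth. In the variable $\xi=S^{-1}x$, the closed loop becomes
$$
\dot\xi(t)=\big[A_0+\Pi^T\Pi A_0(S(t)-I)\big]\xi(t)+S(t)^{-1}A_dS(t-d)\,\xi(t-d).\tag{26}
$$
Moreover, $\xi_0=x_0$ and $\xi_T=x_T$.

Fix $\delta$. The coefficients of (26) are bounded independently of $\omega$. Expand $\theta^{-1}$ as a geometric series. The coefficients are then limits, uniform in $t,d,\omega$, of finite sums of terms
$$
a(t,d)\exp\big(i\omega[kt^2+l(t-d)^2]\big),\qquad k\in\mathbb Z,\quad l\in\{-1,0,1\},
$$
with $a$ smooth and independent of $\omega$. On the support of $a$ we have $t\ge3h$ if $k\ne0$, and $t-d\ge3h$ if $l\ne0$.

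For $(k,l)\ne(0,0)$ it follows that $|kt+l(t-d)|\ge h_0$ on that support. Indeed, this is immediate if one index is zero, and otherwise the modulus is at least $t-(t-d)=d$. One integration by parts shows that the primitive of such a term is $O(\omega^{-1})$, uniformly in $d$.

By Proposition 2(b), as $\omega\to\infty$ the evolution operator of (26) converges, uniformly in $d$, to that of
$$
\dot\xi(t)=A_0\xi(t)+\big(I+\bar a(t)BR(t)\big)A_d\,\xi(t-d),
$$
where
$$
\bar a(t)=-\frac1{2\pi}\int_0^{2\pi}\frac{\cos\varphi}{1+\delta\chi(t)\cos\varphi}\,d\varphi=\tfrac12\delta\chi(t)+O(\delta^2).
$$
Since $\chi L=L$, we have $\bar aR=L\Pi+O(\delta)$. By Proposition 2(a), the averaged evolution operator tends to that of (24) as $\delta\to0$. Choosing first $\delta$ small and then $\omega$ large proves (23).

*Step 3: scheduling on the parameter.* For each $\rho_0\in\mathcal P$, choose a gain satisfying (23) with $\varepsilon=1/4$ and an integer period. By Proposition 2(a), the same gain satisfies (23) for all $\rho$ near $\rho_0$. Take a finite subcover of $\mathcal P$ and a Borel partition subordinate to it. Let $T\ge h$ be a common multiple of the selected periods. This defines a gain (21) for which every closed loop with constant $\rho$ and $d$ has a period map of norm at most $\frac14e^{-\alpha T}$.

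*Step 4: parameter jumps, delay variation and disturbances.* We use a counting argument of average dwell-time type (Hespanha and Morse, 1999). Extend $w$ by zero to negative times, and put
$$
a_j=\|x_{jT}\|,\qquad f_j=\|w\|_{\mathcal L_2(jT-h,\,(j+1)T)}.
$$
For all parameter and delay trajectories, Gronwall's inequality gives a common $c_0\ge1$ with
$$
\|x_t\|\le c_0(a_j+f_j),\qquad t\in[jT,(j+1)T].\tag{27}
$$
For $j\ge1$, equation (1) then yields $\|\dot x\|_{\mathcal L_2(jT-h,(j+1)T)}\le c(a_j+f_j)$.

Call the $j$th period *good* if $j\ge1$, the parameter is constant on it, and $|d(t)-d(jT)|\le\eta$ on it. On a good period, the Cauchy–Schwarz inequality gives
$$
|x(t-d(t))-x(t-d(jT))|\le c\sqrt\eta\,(a_j+f_j).
$$
Treat this difference and $w$ as inputs to the loop with frozen delay $d(jT)$. By Step 3, we can fix $\eta>0$ so small that every good period satisfies
$$
a_{j+1}\le\tfrac12e^{-\alpha T}a_j+cf_j.\tag{28}
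$$

Now let $\rho\in\mathscr P_{\ge T_D}$ and $d\in\mathscr D_\mu$, with $\mu T\le\eta$. The function $\mu t-d(t)$ is nondecreasing, and over $k$ consecutive periods it increases by at most $\mu kT+h$. If it increases by at most $\eta$ on a period, then $|d(t)-d(jT)|\le\eta$ there. Among any $k$ consecutive periods, the number that are not good is therefore at most
$$
3+\frac h\eta+k\Big(\frac T{T_D}+\frac{\mu T}\eta\Big).
$$
Choose $T_D$ large and $\mu>0$ small enough that also
$$
(2c_0e^{\alpha T})^{T/T_D+\mu T/\eta}\le\tfrac32.
$$
By (27) and (28), $a_{j+1}\le q_ja_j+cf_j$, where each product of $k$ consecutive factors $q_j$ is at most $c(\frac34e^{-\alpha T})^k$. For $w=0$, this and Gronwall's inequality within a period give $\alpha$-stability.

For zero initial state we obtain $a_j\le c\sum_{i<j}(3/4)^{j-i}f_i$. Young's convolution inequality gives
$$
\sum_ja_j^2\le c\sum_jf_j^2\le2c\,\|w\|^2_{\mathcal L_2}.
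$$
Since $|z(t)|\le c(\|x_t\|+|w(t)|)$, estimate (27) yields a finite bound $\gamma$, common to all admissible $\rho$ and $d$. $\square$

**Remark 2.** The input in (ii) may be computed from the exact delay and the whole initial history. Under slow switching and slow delay growth, this extra information therefore improves neither stabilizability nor the supremum of the decay rates that can be guaranteed over $\mathcal P\times[h_0,h]$.

## 4. Illustrations

The first example compares Theorem 2 with time-invariant control. The other two show that the parameter measurement in Theorem 2 and the positive lower delay bound in Theorem 1 cannot be omitted.

### 4.1 Example 1: Beyond the time-invariant delay margin

Consider
$$
\dot x_1(t)=x_1(t)+\rho\,x_2(t-d(t)),\qquad\dot x_2(t)=u(t),\qquad\rho\in[1,9].\tag{29}
$$
The matrix in (22) is
$$
\begin{bmatrix}s-1&-\rho e^{-sd}&0\\0&s&1\end{bmatrix},
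$$
which has rank two for every $s$. Theorem 2 therefore applies for every interval $[h_0,h]$ with $h_0>0$ and every decay rate.

In contrast, if $h\ge h_0+2$, no finite-dimensional linear time-invariant controller works, even for a fixed $\rho$. We adapt the all-pass argument of Middleton and Miller (2007). With such a controller the characteristic function is
$$
f_d(s)=(s-1)a(s)+b(s)e^{-sd},
$$
where $a,b$ are polynomials with $\deg b<\deg a$. Suppose that $f_d$ has no zero in $\operatorname{Re}s\ge0$ for any $d\in[h_0,h_0+2]$. For $\kappa\in[0,1]$, put
$$
g_\kappa(s)=(s-1)a(s)+b(s)e^{-sh_0}\,\frac{1-\kappa s}{1+\kappa s}.
$$
For $\omega\ne0$ we have $g_\kappa(i\omega)=f_d(i\omega)$ with $d=h_0+2\arctan(\kappa\omega)/\omega\in[h_0,h_0+2]$. Also $g_\kappa(0)=f_{h_0}(0)$. So $g_\kappa$ has no imaginary zeros.

The zeros of $g_\kappa$ in the right half-plane are uniformly bounded, and hence their number does not depend on $\kappa$. But $g_0=f_{h_0}$ has none, while $g_1(1)=0$. This is a contradiction. In particular, a memoryless gain that becomes constant when the parameter stops jumping cannot exponentially stabilize (29) over such an interval.

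### 4.2 Example 2: The parameter must be measured

Take (29) with $d=1$, constant $\rho$, and the constant initial function $(1,0)^T$. Let $u=K(t)x$, where $K$ is any locally bounded measurable gain that does not depend on $\rho$.

By the method of steps, $x_1(k)$ is a polynomial in $\rho$ of degree at most $k$. Its value at $\rho=0$ is $e^k$. By the extremal property of Chebyshev polynomials, a polynomial $P$ of degree at most $k$ satisfies $|P(0)|\le\frac12(2^k+2^{-k})\max_{[1,9]}|P|$. Hence
$$
\max_{\rho\in[1,9]}|x_1(k)|\ge(e/2)^k\to\infty.
$$
No such gain gives uniform stability. For this plant, a periodic gain can dispense with knowledge of the delay but not with knowledge of the parameter.

### 4.3 Example 3: Zero delay must be excluded from Theorem 1

Let
$$
A=\begin{bmatrix}0&1\\0&1\end{bmatrix},\qquad A_d=0,\qquad B=\begin{bmatrix}0\\1\end{bmatrix},\qquad H=\begin{bmatrix}1&0\end{bmatrix}.
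$$
The triple $(A,B,H)$ is controllable and observable. For each interval $[h_0,h]$ with $h_0>0$, Theorem 1 gives one periodic gain that works for all constant delays in it. For $d=0$, however, $\operatorname{tr}(A+BL(t)H)=1$ for every gain. By Liouville's formula, the transition matrix has determinant $e^t$, so stabilization is impossible.

## 5. Concluding Remarks

For LPV systems with piecewise constant parameters and an unknown delay in $[h_0,h]$, $h_0>0$, stabilizability of the frozen systems is the exact condition for memoryless periodic stabilization under a sufficiently long dwell-time and a sufficiently small delay rate. For finite-dimensional plants with an unknown constant feedback delay in such an interval, stabilizability and detectability are the exact conditions for exponential stabilization by a periodic static output gain.

Several questions remain open. Our proof uses $h_0>0$, and we do not know whether Theorem 2 holds for $h_0=0$, which is the interval used by Zakwan and Ahmed (2020). Example 3 does not decide this, because it concerns output feedback. The construction uses large and rapidly oscillating gains and gives no useful numerical values of $T_D$, $\mu$ or $\gamma$. Finding the best such values, and treating several independent delays, will require further ideas.

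## References

Barreau, M., Gouaisbaut, F., and Seuret, A. (2017). Static state and output feedback synthesis for time-delay systems. arXiv:1711.08666.

Briat, C. (2015a). *Linear Parameter-Varying and Time-Delay Systems*. Springer.

Briat, C. (2015b). Stability analysis and control of a class of LPV systems with piecewise constant parameters. *Systems & Control Letters*, 82, 10–17.

Brockett, R. W. (1999). A stabilization problem. In *Open Problems in Mathematical Systems and Control Theory*, 75–78. Springer.

Hahn, E. L. (1950). Spin echoes. *Physical Review*, 80, 580–594.

Hale, J. K., and Verduyn Lunel, S. M. (1993). *Introduction to Functional Differential Equations*. Springer.

Hespanha, J. P., and Morse, A. S. (1999). Stability of switched systems with average dwell-time. In *Proc. 38th IEEE Conference on Decision and Control*.

Insperger, T. (2006). Act-and-wait concept for continuous-time control systems with feedback delay. *IEEE Transactions on Control Systems Technology*, 14(5), 974–977.

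Insperger, T., and Stépán, G. (2008). Brockett problem for systems with feedback delay. *IFAC Proceedings Volumes*, 41(2), 11491–11496.

Meerkov, S. M. (1980). Principle of vibrational control: theory and applications. *IEEE Transactions on Automatic Control*, 25(4), 755–762.

Middleton, R. H., and Miller, D. E. (2007). On the achievable delay margin using LTI control for unstable plants. *IEEE Transactions on Automatic Control*, 52(7), 1194–1207.

Miller, D. E., and Davison, D. E. (2005). Stabilization in the presence of an uncertain arbitrarily large delay. *IEEE Transactions on Automatic Control*, 50(8), 1074–1089.

Moreau, L., and Aeyels, D. (2004). Periodic output feedback stabilization of single-input single-output continuous-time systems with odd relative degree. *Systems & Control Letters*, 51(5), 395–406.

Olbrot, A. W. (1978). Stabilizability, detectability, and spectrum assignment for linear autonomous systems with general time delays. *IEEE Transactions on Automatic Control*, 23(5), 887–890.

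Pandolfi, L. (1975). On feedback stabilization of functional differential equations. *Bollettino dell'Unione Matematica Italiana*, 11, 626–635.

Sussmann, H. J., and Liu, W. (1991). Limits of highly oscillatory controls and the approximation of general paths by admissible trajectories. In *Proc. 30th IEEE Conference on Decision and Control*.

Talitckii, A., Tognetti, E. S., Seiler, P., and Peet, M. M. (2026). A new parametric uncertainty approach to systems with time-varying delay and feedback stabilization. arXiv:2610.37354.

Wu, F. (2026). State feedback control of state-delayed LPV systems using dynamic IQCs. arXiv:2602.15282.

Zakwan, M., and Ahmed, S. (2020). Dwell-time based stability analysis and $\mathcal L_2$ control of LPV systems with piecewise constant parameters and delay. arXiv:2002.12102.

Zhang, K.-K., and Fridman, E. (2026). Using delays for prescribed-time static output feedback stabilization of LTI controllable and observable systems. arXiv:2610.38417.

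Zhang, K.-K., Fridman, E., and Wang, P. (2026). Fixed-time stabilization of systems with nilpotent matrices in the presence of large unknown delays. arXiv:2607.24595.

Zhou, B., Michiels, W., and Chen, J. (2022). Fixed-time stabilization of linear delay systems by smooth periodic delayed feedback. *IEEE Transactions on Automatic Control*, 67(2), 557–573.
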